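# Geometric Set Multicover at the Cost of Range Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast weighted geometric Set Multicover can be approximated when demands are arbitrary, every demand must be met, and each range can be used once. For feasible instances of size $N$ with nearly linear static emptiness oracles (for the range space and its dual) and linear shallow-cell complexity, we give a randomized constant factor approximation that uses $O(\log N)$ exact depth computations and nearly linear additional time. A constant number of depth computations suffices if $N^{1+\gamma}$ additional time is allowed, for any fixed $\gamma>0$. With maximum demand $D$, the running time is $\widetilde O(N)$ for axis-parallel squares, $\widetilde O(ND^{1/3})$ for halfplanes and congruent disks, and $\widetilde O(ND^{4/11+\gamma})$ for arbitrary disks. The previous bounds for the LP relaxation alone were $\widetilde O(ND^4)$ and $\widetilde O(N^2)$.

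We also give conditional lower bounds. If Hopcroft's problem requires $n^{4/3-o(1)}$ time, then the exponent $1/3$ is optimal for weighted halfplanes and congruent disks. Under the same hypothesis, arbitrary disks admit no nearly linear time constant factor approximation, even with unit costs and equal demands.

## 1. Introduction

In Set Multicover we are given a range space $(P,R)$, a cost for each range, and an integer demand for each point. We seek a cheapest subfamily of $R$ that covers every point at least as often as it demands. In geometric instances the ranges are shapes such as disks. The input then has size $N=|P|+|R|$, although there can be $\Theta(N^2)$ incidences. We write $D$ for the largest demand.

**LP rounding for multicover.** Chekuri, Clarkson and Har-Peled [13] showed that the natural LP can be rounded with constant loss for unweighted disks. Bansal and Pruhs [5] handled weights by extending quasi-uniform sampling [27, 8]. For $D=1$, constant factors are attainable in nearly linear time, by work of Agarwal and Pan [2], Chekuri, Har-Peled and Quanrud [14], and Chan and He [9]. Agarwal and Pan left the case of general demands open.

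**Where previous algorithms stop.** The multicover LP has both covering constraints and upper bounds $x_r\le 1$. The framework of [14] solves it in nearly linear time from emptiness oracles, but meets only a $(1-\varepsilon)$ fraction of each demand. Because of the upper bounds, scaling does not remove this error. To meet all demands, [14] needs $\widetilde O(ND^4)$ or $\widetilde O(|P||R|)$ time. Its authors leave open whether geometry can reduce this to nearly linear time.

**Our contributions.** We show that the answer is governed by exact range counting. Approximating a multicover is essentially no harder than computing the depth of every point in a given subfamily. It is no easier than checking whether a given subfamily is feasible. All our algorithms are randomized and assume a feasible instance.

(A) *Squares and orthants.* For axis-parallel squares, and for translates of an orthant in $\mathbb R^3$, we obtain a constant factor in $\widetilde O(N)$ time for all costs and demands.

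(B) *Halfplanes and congruent disks.* We obtain a constant factor in $\widetilde O(ND^{1/3})$ time. For halfplanes we also obtain $O(N^{4/3})$ expected time, with no logarithmic factors.

(C) *Disks and halfspaces.* We obtain a constant factor in $\widetilde O(ND^{4/11+\gamma})$ time for disks and $\widetilde O(ND^{1/2})$ time for halfspaces in $\mathbb R^3$. To our knowledge, (B) and (C) are the first bounds that are subquadratic for all demands.

(D) *Lower bounds.* If Hopcroft's problem requires $n^{4/3-o(1)}$ time, then the exponents in (B) are optimal. Moreover, even unweighted disks with equal demands require $N^{4/3-o(1)}$ time. Under this hypothesis the questions of [2] and [14] have a negative answer for disks.

The bounds in (C) are not known to be tight. For arbitrary disks the worst-case exponent lies between $4/3$ (conditionally) and $15/11$.

**Side constraints.** Our LP solver also accepts further covering and packing constraints with polynomially bounded coefficients, such as several budgets. It satisfies all covering constraints and upper bounds exactly. Only the packing constraints are relaxed, by a factor $1+\varepsilon$.

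**Rounding in nearly linear time.** We also give a rounding procedure with the guarantee of [5]. It runs in nearly linear time and needs no exact counting.

## 2. Background and statement of results

Let $m=|P|$, $n=|R|$ and $N=m+n$. Distinct ranges may contain the same points. Let $R(p)=\{r\in R: p\in r\}$, and let $I\in\{0,1\}^{P\times R}$ be the incidence matrix. For a vector $x$, write $x(S)=\sum_{r\in S}x_r$, and let $x^+$ be its coordinatewise positive part.

**Definition 2.1.** An instance of Set Multicover has costs $c_r>0$ and integer demands $d_p\ge1$. It is *feasible* if $d_p\le|R(p)|$ for all $p$. A *multicover* is a set $Z\subseteq R$ with $|Z\cap R(p)|\ge d_p$ for all $p$. We let
$$\mathrm{LP}=\min\{\langle c,x\rangle: Ix\ge d,\ x\in[0,1]^R\}.$$

**Notation 2.1.** The notation $\widetilde O$ suppresses powers of $\log(N/\varepsilon)$. "With high probability" means with probability at least $1-N^{-a}$, for any desired constant $a$. The algorithms run on a real RAM with exponentials, logarithms and random reals.

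**Definition 2.2.** A range space has *static emptiness oracles* if both of the following hold.

- Any $Q\subseteq P$ can be preprocessed in $\widetilde O(|Q|)$ time so that we can decide in $\widetilde O(1)$ time whether a given range meets $Q$.
- Any $S\subseteq R$ can be preprocessed in $\widetilde O(|S|)$ time so that we can decide in $\widetilde O(1)$ time whether a given point lies in a range of $S$.

**Definition 2.3.** A *counting query* takes $S\subseteq R$ and returns $\min\{|S\cap R(p)|,\,2D\}$ for every $p\in P$.

**Definition 2.4.** Let $\varphi\ge2$, and let $b\ge0$ be a constant. A range space has *shallow-cell complexity* $(\varphi,b)$ if, for all $Q\subseteq R$ and $j\ge1$, there are at most $\varphi|Q|j^b$ distinct nonempty sets $R(p)\cap Q$ of size at most $j$. It is *linear* if $\varphi=O(1)$. We assume that $\varphi$ and $b$ are known.

All the shapes in (A)–(C) have static emptiness oracles, from standard convex hull and orthogonal searching structures. They have linear union complexity, and hence linear shallow-cell complexity [16, 8].

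### 2.1. Results

**Theorem 2.1.** *Let $(P,R)$ have static emptiness oracles and shallow-cell complexity $(\varphi,b)$, and let $t\ge2$. For any feasible instance one can compute, with high probability, a multicover of cost $O(\log\varphi)\cdot\mathrm{LP}$. The algorithm uses $O(1+\log_tN)$ counting queries and $\widetilde O(t^2N)$ additional time.*

Suppose a counting query takes time $C$. The choice $t=2$ gives total time $\widetilde O(C+N)$. If $C\ge N^{1+\gamma}$ for a constant $\gamma>0$, the choice $t=N^{\gamma/3}$ gives total time $O(C)$.

**Corollary 2.1.** *For feasible instances with arbitrary costs and demands, a constant factor approximation can be computed, with high probability, in the following expected times. Here $\gamma>0$ is any constant.*

| Ranges | Time |
|---|---|
| axis-parallel squares; translates of an orthant in $\mathbb R^3$ | $\widetilde O(N)$ |
| halfplanes | $\widetilde O(ND^{1/3})$, and also $O(N^{4/3})$ |
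| congruent disks | $\widetilde O(ND^{1/3})$ |
| disks | $\widetilde O(ND^{4/11+\gamma})$ |
| halfspaces in $\mathbb R^3$ | $\widetilde O(ND^{1/2})$ |

Theorem 2.1 combines an LP solver with a rounding procedure.

**Theorem 2.2.** *Let $(P,R)$ have static emptiness oracles, and let $t\ge2$ and $\varepsilon\in(0,1)$. Each of the following tasks can be done, with high probability, using $O(1+\log_tN)$ counting queries and $\widetilde O(t^2N)\cdot\varepsilon^{-O(1)}$ additional time.*

*(i) Given a feasible instance, find $x\in[0,1]^R$ with $Ix\ge d$ and $\langle c,x\rangle\le(1+\varepsilon)\mathrm{LP}$.*

*(ii) Given a feasible system*
$$Ix\ge d,\qquad A'x\ge d',\qquad Bx\le\mathbb 1,\qquad x\in[0,1]^R,$$
*find $x$ that satisfies $Bx\le(1+\varepsilon)\mathbb 1$ and satisfies all other constraints exactly.*

*In (ii), $A'$ and $B$ are nonnegative, with nonzero entries between $(N/\varepsilon)^{-O(1)}$ and $(N/\varepsilon)^{O(1)}$. The matrix $A'$ is explicit. The matrix $B$ may have explicit rows, and may have a block obtained by scaling the rows and columns of the incidence matrix of a range space $(P',R)$ with static emptiness oracles. The size $N$ then includes $|P'|$ and the explicit nonzeros.*

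**Theorem 2.3.** *Let $(P,R)$ have static emptiness oracles and shallow-cell complexity $(\varphi,b)$. Given $x\in[0,1]^R$, one can sample in $\widetilde O(N)$ time a set $Z\subseteq R$ with $\Pr[r\in Z]=O(\log\varphi)\,x_r$ for all $r$. With high probability, $|Z\cap R(p)|\ge\lfloor x(R(p))\rfloor$ for all $p$.*

We turn to lower bounds. All the multicover instances that our reductions rely on are feasible, so the hardness does not come from recognizing infeasible inputs.

**Theorem 2.4.** *Let $\alpha\ge1$.*

*(a) Deciding whether a family $R$ meets given demands reduces in linear time to $\alpha$-approximating weighted Set Multicover. The reduction only adds copies of a range that contains every point.*

*(b) The orthogonal vectors problem for $n$ vectors in dimension $\log^2n$ reduces in $\widetilde O(n)$ time to $\alpha$-approximating weighted Set Multicover on an instance of size $O(n)$. This instance has the oracles of Definition 2.2, even with deletions.*

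Under the Strong Exponential Time Hypothesis, this orthogonal vectors problem requires $n^{2-o(1)}$ time [28]. Under that hypothesis, emptiness oracles alone cannot beat the quadratic exponent of [14].

*Hopcroft's problem* asks whether any of $n$ given points in the plane lies on any of $n$ given lines. We take all coordinates and coefficients to be integers. The problem can be solved in $O(n^{4/3})$ time [11], and this is optimal for partitioning algorithms [19].

**Theorem 2.5.** *Let $1\le\alpha\le n$, and consider Hopcroft's problem of size $n$.*

*(a) It reduces in $\widetilde O(n)$ time to $\alpha$-approximating weighted multicover by halfplanes, with $N=O(n)$.*

*(b) For every integer $1\le D\le n$, it reduces to $\alpha$-approximating weighted multicover by congruent disks, with demands at most $D$ and $N=O(n^{4/3}/D^{1/3})$. The reduction takes $\widetilde O(n^{4/3}/D^{1/3})$ time.*

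*(c) Suppose multicover by disks with unit costs and equal demands can be $\alpha$-approximated, with high probability, in time $M(N)$, where $M(N)/N\ge1$ is nondecreasing. Then Hopcroft's problem can be solved, with high probability, in time $\widetilde O(\alpha\,M(O(n\log n)))$.*

In (b) we have $ND^{1/3}=O(n^{4/3})$. So if Hopcroft's problem requires $n^{4/3-o(1)}$ randomized time, then our bound for congruent disks has the optimal exponent whenever $D$ is a fixed positive power of $N$. Theorem 2.4 and parts (a) and (b) of Theorem 2.5 apply even to approximating the value $\mathrm{LP}$.

**Remark 2.1.** Section 6 of [14] sketches an $O(\log D)$-approximation in nearly linear time, which repeatedly covers a constant fraction of each residual demand. That scheme needs the residual demands exactly. Theorem 2.5 indicates that for disks the time to compute them cannot be neglected.

### 2.2. Techniques and related work

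Emptiness oracles estimate the coverage of a point to within a small relative error [3, 17]. This does not reveal whether a point of demand $D$ is short by one. Our main idea is to measure coverage relative to a feasible solution $z$ that may be expensive. One counting query lets us estimate the slack of $z$ at every point. After that, we only estimate the coverage gained and lost in moving away from $z$. The error is a small fraction of the lost coverage, so we can pay for it by restoring a small fraction of $z$. Each counting query thus reduces the excess cost by a factor $t$, much as in iterative refinement for linear systems.

To use this idea we need a solver that works with a one-sided feasibility test. Ours alternates between shrinking the solution and repairing it. The repair rule is a batched form of the multiplicative rule for online covering [6, 22, 4]. Its geometrically growing steps come from parallel LP solvers [25, 29], and its analysis uses knapsack-cover inequalities [7].

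Exactly feasible approximations for covering with upper bounds were given in [20, 21, 15], and in parallel for $k$-edge-connectivity in [24]. Those algorithms do not address implicit geometric incidence matrices. We do not optimize the dependence on $\varepsilon$; see [18] for that question for ordinary packing and covering.

The ratio in Theorem 2.3 is due to Bansal and Pruhs [5], and the sampling and forcing scheme comes from [27, 8]. Chan and He [9] made that scheme fast for set cover by halfspaces in $\mathbb R^3$. Our version forces ranges in batches, which handles all demands at once.

## 3. MWU with a One-Sided Test

In this section $A\in\mathbb R_{\ge0}^{m\times n}$ and $B\in\mathbb R_{\ge0}^{k\times n}$ are arbitrary matrices with nonzero entries in $[1/U,U]$, where $U\ge n$. We consider the system
$$Ax\ge d,\qquad Bx\le\mathbb 1,\qquad x\in[0,1]^n. \tag{3.1}$$
We assume that one row of $B$ has all entries equal to $1/n$. Adding this row does not change the system.

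**Definition 3.1.** A *test* takes $x\in[0,1]^n$ and accepts or rejects each row $p$ of $A$. It is *sound* if it rejects $p$ only when $A_px<d_p$.

A sound test may accept a violated row. Section 4 deals with this. Fix $\varepsilon\le1/20$ and set
$$\xi=\frac{\varepsilon}{nU},\qquad \ell=\ln\frac1\xi,\qquad J=\Big\lceil\frac{\ell}{\varepsilon^2}\Big\rceil,\qquad E=\Big\lceil\frac{\ln(ek)}{\varepsilon^2}\Big\rceil,$$
$$T=EJ,\qquad \Lambda=2\varepsilon E,\qquad \mu=\frac1{4E},\qquad \beta=\frac{\mu}{3\ell}.$$

```
decay-and-repair(A, d, B, ε)
1. x ← ξ·1,  X ← ξ·1              // X accumulates all increases of x
2. for s = 1, ..., T               // phase s
   A. if s > 1 then x ← (1−ε)x + εξ·1            // decay
   B. F ← all rows of A,  h ← β/(mnU)
   C. test x and delete the accepted rows from F
   D. while F ≠ ∅                  // one repair step
      1. define  w_i = exp((BX)_i / J),  π = Bᵀw,
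         g_r = Σ_{p∈F} A_pr if x_r < 1,  and g_r = 0 if x_r = 1
      2. choose any u with  h·g_r/((1+ε)π_r) ≤ u_r ≤ h·g_r/π_r
      3. Δ_r ← min{u_r·x_r, 1 − x_r} for every r
      4. x ← x + Δ,  X ← X + Δ,  h ← (1+β)h
      5. test x and delete the accepted rows from F
   E. x^(s) ← x
3. return x^(1), ..., x^(T)
```

Figure 1: *The solver. The vectors in line (2.D.1) need only be approximated.*

**Theorem 3.1.** *Suppose (3.1) is feasible and the test is sound. Then `decay-and-repair` ends after $(\ln(mkU)/\varepsilon)^{O(1)}$ steps and tests, and the following hold.*

*(i) For every phase $s$ and row $p$, the test accepted $p$ at some vector $x\le x^{(s)}$.*

*(ii) The average $\bar x$ of $x^{(1)},\dots,x^{(T)}$ satisfies $B\bar x\le(1+10\varepsilon)\mathbb 1$.*

Throughout the algorithm, $\xi\mathbb 1\le x\le\mathbb 1$ and $x\le X$. The vectors $X$, $w$ and $\pi$ never decrease, and $\pi_r\ge1/n$.

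**Lemma 3.1.** *In every step, $u_r\le hg_r/\pi_r\le\mu$ for all $r$.*

*Proof.* Fix a phase and a coordinate $r$. Number the steps of the phase from $0$. Let $h_j$, $u_j$ and $q_j$ be the values of $h$, $u_r$ and $g_r/\pi_r$ in step $j$. Within the phase $F$ shrinks while $x$ and $\pi$ grow, so $mnU\ge q_0\ge q_1\ge\cdots$.

We use induction on $j$. If $x_r=1$ at the start of step $j$, then $q_j=0$. Otherwise each earlier step $i$ multiplied $x_r$ by exactly $1+u_i$, so $\sum_{i<j}\ln(1+u_i)\le\ell$. Since $u_i\le\mu$, we have $u_i\le(1+\mu)\ln(1+u_i)$. Hence
$$q_j\sum_{i<j}h_i\le\sum_{i<j}h_iq_i\le(1+\varepsilon)(1+\mu)\ell\le2\ell.$$
As $h_j=h_0+\beta\sum_{i<j}h_i$, we get $h_jq_j\le\beta+2\beta\ell\le\mu$. ∎

**Lemma 3.2.** *Under the hypotheses of Theorem 3.1, the sum $W=\sum_iw_i$ always satisfies $\ln W\le(1+9\varepsilon)\varepsilon E\le\Lambda$.*

*Proof.* Let $x^*$ satisfy (3.1). Initially $\ln W\le\ln(ek)\le\varepsilon^2E$. We assume that the bound holds at the start of every step up to the current one, and prove it at the end of the current step.

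Consider any one of these steps, and let $S=\{r:x_r=1\}$. Each $p\in F$ has just been rejected, so
$$\sum_{r\notin S}A_{pr}x_r<d_p-\sum_{r\in S}A_{pr}\le\sum_{r\notin S}A_{pr}x^*_r. \tag{3.2}$$
Summing over $F$ gives $\langle g,x\rangle\le\langle g,x^*\rangle$.

Lemma 3.1 gives $\Delta\le\mu X$, so $(B\Delta)_i/J\le\mu\Lambda\le\varepsilon$. Since $e^a\le1+(1+\varepsilon)a$ for $a\in[0,\varepsilon]$, the step increases $W$ by at most
$$\frac{1+\varepsilon}{J}\langle\pi,\Delta\rangle\le\frac{1+\varepsilon}{J}\,h\langle g,x\rangle\le\frac{1+\varepsilon}{J}\,h\langle g,x^*\rangle\le\frac{(1+\varepsilon)^2}{J}\sum_r\pi_ru_rx^*_r. \tag{3.3}$$

Divide the phases into $E$ epochs of $J$ consecutive phases. For fixed $r$, we bound the sum of $u_r$ over the steps taken so far in the current epoch. In each phase, at most one step has $\Delta_r<u_rx_r$. These steps contribute at most $J\mu$. Every other step multiplies $x_r$ by $1+u_r$, and a decay multiplies it by at least $1-\varepsilon$. Since $x_r$ stays in $[\xi,1]$, and since $\ell\le\varepsilon^2J$ and $\mu\le\varepsilon^2/4$,
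$$\sum u_r\le(1+\mu)\Big(\ell+J\ln\frac1{1-\varepsilon}\Big)+J\mu\le(1+3\varepsilon)\varepsilon J.$$

Let $W_0$ be the value of $W$ at the start of the epoch. Let $W'$, $w'$ and $\pi'$ be the values after the current step. We sum (3.3), using $\pi\le\pi'$ and $\langle\pi',x^*\rangle=\langle w',Bx^*\rangle\le W'$. This gives
$$W'-W_0\le(1+\varepsilon)^2(1+3\varepsilon)\varepsilon W'\le(1+6\varepsilon)\varepsilon W'.$$
Thus $\ln W'\le\ln W_0+(1+8\varepsilon)\varepsilon$. The same estimate applies to every completed epoch. There are at most $E$ epochs, so $\ln W'\le\varepsilon^2E+(1+8\varepsilon)\varepsilon E$. ∎

*Proof of Theorem 3.1.* In any step, the strict inequality (3.2) shows that some $r\notin S$ has $g_r\ge1/U$. Lemma 3.2 gives $\pi_r\le Ue^\Lambda$, so Lemma 3.1 gives $h\le\mu U^2e^\Lambda$. A phase therefore has $O(\beta^{-1}(\Lambda+\ln(mU\ell)))$ steps, which proves the bound on the number of steps.

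Property (i) holds because $x$ only grows after the decay in a phase, and the phase ends with $F=\emptyset$. At termination,
$$X=x^{(T)}+\varepsilon\sum_{s<T}\big(x^{(s)}-\xi\mathbb 1\big)\ge\varepsilon T(\bar x-\xi\mathbb 1).$$
Lemma 3.2 gives $BX\le(1+9\varepsilon)\varepsilon T\,\mathbb 1$. Together with $\xi B\mathbb 1\le\varepsilon\mathbb 1$, this proves (ii). ∎

## 4. Implementing `decay-and-repair` for Geometric Problems

Now let $A$ consist of the rows of $I$ and the explicit rows of $A'$. We use $d$ for the combined right-hand side.

### 4.1. Approximate products via emptiness oracles

We use Cohen's estimator [17].

**Lemma 4.1.** *Suppose $(P,R)$ has static emptiness oracles. For any nonnegative vector $v$ and any $\delta\in(0,1)$, all coordinates of $Iv$, or of $I^{\mathsf T}v$, can be estimated within a factor $1\pm\delta$ in $\widetilde O(N/\delta^2)$ time, with high probability.*

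*Proof.* Give each range with $v_r>0$ an independent exponential key of rate $v_r$. Build a balanced tree on these ranges in key order, with an emptiness oracle at every node. For each $p$, descend the tree to find the least key of a range containing $p$. If there is none, then $(Iv)_p=0$. Otherwise this key is exponential with rate $(Iv)_p$. Repeat $\widetilde O(1/\delta^2)$ times and return the reciprocal of the average key. The claim follows from the Chernoff bound for exponential variables. The transpose is symmetric. ∎

The same tree lists the ranges of a set $S$ that contain a given point, in $\widetilde O(1)$ time per range listed.

Lemma 4.1 implements line (2.D.2). Estimate $g$ with relative error $\varepsilon/20$. Estimate $BX$ with relative error $\varepsilon/(20\Lambda)$, which by Lemma 3.2 determines $w$ within a factor $e^{\pm\varepsilon/20}$. Multiply this estimate by $B^{\mathsf T}$ with relative error $\varepsilon/20$. We then know $hg_r/\pi_r$ within a factor $e^{\pm\varepsilon/5}$, and dividing by $e^{\varepsilon/5}$ gives a valid $u_r$. Explicit rows are handled directly. Each product uses fresh randomness, so a union bound covers all steps.

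### 4.2. A test from one counting query

**Lemma 4.2.** *Let $y\in[0,1]^R$ satisfy $Ay\ge d$, and let $\delta\in(0,1)$. Define $z_r=\min\{1,2y_r\}$ and*
$$f(x)=x+\delta(z-x)^+.$$
*After one counting query, one can implement a test in $\widetilde O(N/\delta^2)$ time per call with the following guarantee. With high probability the test is sound, and whenever it accepts $p$ at $x$, we have $A_pf(x)\ge d_p$.*

*Proof.* Explicit rows are tested exactly. For the rows of $I$, make a counting query on $S=\{r:z_r=1\}$. We first estimate each slack $\sigma_p=z(R(p))-d_p\ge0$ within a factor $1\pm\delta/4$. There are two cases.

- The query returns $2D$ for $p$. Then $z(R(p))\ge2d_p$, so $\sigma_p\ge z(R(p))/2$. It suffices to estimate $z(R(p))$ within a factor $1\pm\delta/8$.
- The query returns less than $2D$. Then we know $\rho=d_p-|S\cap R(p)|$ exactly. Let $\nu=z(R(p)\setminus S)$. Feasibility of $y$ gives $\nu=2y(R(p)\setminus S)\ge2\rho$, so $\sigma_p=\nu-\rho\ge\nu/2$. It suffices to estimate $\nu$ within a factor $1\pm\delta/8$.

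Given $x$, define the nonnegative quantities
$$G_p=\sigma_p+A_p(x-z)^+,\qquad L_p=A_p(z-x)^+.$$
Then $A_px-d_p=G_p-L_p$. Lemma 4.1 gives estimates $\widetilde G_p$ and $\widetilde L_p$ within a factor $1\pm\delta/4$. We reject $p$ exactly when
$$\frac{\widetilde G_p}{1-\delta/4}<\frac{\widetilde L_p}{1+\delta/4}.$$
Rejection implies $G_p<L_p$, so the test is sound. Acceptance implies
$$G_p\ge\Big(\frac{1-\delta/4}{1+\delta/4}\Big)^2L_p\ge(1-\delta)L_p.$$
In that case $A_pf(x)-d_p=G_p-L_p+\delta L_p\ge0$. ∎

### 4.3. Assembling the LP solver

We may assume $\varepsilon\le1/20$ and $t\ge1/\varepsilon$. It is enough to obtain error $O(\varepsilon)$ and then rescale $\varepsilon$.

A *stage* takes a vector $y\in[0,1]^R$ with $Ay\ge d$. It runs `decay-and-repair` with the test of Lemma 4.2 for $\delta=1/(2t)$, and returns
$$y'=\frac1T\sum_{s=1}^Tf(x^{(s)}).$$
A stage uses one counting query and $\widetilde O(t^2N)\cdot\varepsilon^{-O(1)}$ additional time.

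**Lemma 4.3.** *With high probability, a stage that terminates returns $y'\in[0,1]^R$ with $Ay'\ge d$. If (3.1) is feasible, then also $By'\le(1+10\varepsilon)\mathbb 1+By/t$.*

*Proof.* The map $f$ is coordinatewise nondecreasing and maps $[0,1]^R$ to itself. Property (i) of Theorem 3.1 holds for every run that terminates. With Lemma 4.2 it gives $Af(x^{(s)})\ge d$ for every $s$, and hence $Ay'\ge d$. Finally, $f(x)\le x+2\delta y$, so $y'\le\bar x+y/t$. Now apply Theorem 3.1(ii). ∎

*Proof of Theorem 2.2(ii).* Start from $y=\mathbb 1$, which satisfies $Ay\ge d$ and $\|By\|_\infty\le nU$. Run $\lceil\log_t(nU/\varepsilon)\rceil=O(1+\log_tN)$ stages. By Lemma 4.3 the covering constraints remain satisfied, and at the end
$$\|By\|_\infty\le\frac{1+10\varepsilon}{1-1/t}+\varepsilon\le1+13\varepsilon.$$ ∎

*Proof of Theorem 2.2(i).* We first bound the spread of the costs. Let $\tau_p$ be the $d_p$-th smallest cost in $R(p)$, and let $\tau=\max_p\tau_p$. The ranges of cost at most $\tau$ form a multicover. Every fractional solution puts mass at least $1$ on ranges of cost at least $\tau$. Hence $\tau\le\mathrm{LP}\le n\tau$.

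To find $\tau$, start with $Q=P$. Sample $O(t\log N)$ points of $Q$, compute their values $\tau_p$ by brute force, and let $\tau'$ be the largest. A counting query on $\{r:c_r\le\tau'\}$ identifies the points with $\tau_p>\tau'$, and these form the new $Q$. With high probability $Q$ shrinks by a factor $t$. After $O(1+\log_tN)$ rounds, each taking $\widetilde O(tN)$ time, $Q$ is empty and $\tau'=\tau$.

Delete the ranges of cost greater than $n\tau/\varepsilon$. An optimal fractional solution $x^*$ has mass at most $\varepsilon$ on them. On the remaining ranges, let $x'_r=\min\{1,x^*_r/(1-\varepsilon)\}$ and $S=\{r:x'_r=1\}$. Suppose the integer $\rho=d_p-|S\cap R(p)|$ is positive. Then the remaining ranges of $R(p)\setminus S$ have $x^*$-mass at least $\rho-\varepsilon\ge(1-\varepsilon)\rho$, and so they have $x'$-mass at least $\rho$. Thus $x'$ is feasible.

Next raise all costs below $\varepsilon\tau/n$ to that value. The new optimum $\mathrm{LP}'$ lies in $[\tau,n\tau]$ and is at most $(1+3\varepsilon)\mathrm{LP}$. All costs are now within a factor $(n/\varepsilon)^2$ of each other.

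Run stages from $y=\mathbb 1$. In each stage, try every $\lambda=(1+\varepsilon)^j\tau$ in $[\tau,2n\tau]$, with the packing constraint $\langle c,x\rangle/\lambda\le1$. All guesses share the counting query of that stage. Abandon any run that exceeds the step bound of Theorem 3.1, and keep the cheapest result. By Lemma 4.3 every result is feasible. Some guess lies in $[\mathrm{LP}',(1+\varepsilon)\mathrm{LP}']$, so
$$\langle c,y'\rangle\le(1+10\varepsilon)(1+\varepsilon)\mathrm{LP}'+\langle c,y\rangle/t.$$
The initial cost is at most $n^2\tau/\varepsilon$. After $O(1+\log_tN)$ stages the cost is $(1+O(\varepsilon))\mathrm{LP}$. ∎

### 4.4. Answering counting queries

**Lemma 4.4.** *Consider a class of halfplanes, disks, or halfspaces in $\mathbb R^3$. Suppose the exact depths of $k$ points among $k$ ranges of the class can be computed in $\widetilde O(k^{1+a})$ time, for a constant $a\ge0$. Then a counting query takes $\widetilde O(ND^a)$ time.*

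*Proof.* By the standard lifting, we may view the ranges as halfspaces in $\mathbb R^3$. We treat upper and lower halfspaces separately, then add the two counts and truncate. Consider the upper halfspaces.

The shallow cutting of [10] consists of $O(1+n/D)$ interior-disjoint vertical prisms that are unbounded from below. They cover all points of depth at most $2D$, and each meets $O(D)$ halfspaces. The prisms and their conflict lists can be built in $O(n\log n)$ time.

Locate each point by planar point location. A point outside all prisms has depth greater than $2D$. Split the points in each prism into groups of at most $D$. This leaves $O(N/D)$ exact counting problems of size $O(D)$ on the original objects. ∎

## 5. Rounding in Nearly Linear Time

We prove Theorem 2.3. We use the following Chernoff bound. Let $Y$ be a sum of independent terms, each of which is a nonnegative constant or lies in $[0,u]$. Then for $\theta\in[0,1]$,
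$$\Pr\big[Y<(1-\theta)\mathbb EY\big]\le\exp\big(-\theta^2\,\mathbb EY/(2u)\big). \tag{5.1}$$

### 5.1. Reducing to a sparse explicit instance

Let $K$ be a sufficiently large constant times $\ln N$. Let $H=\{r:x_r\ge1/2\}$ and $\nu_p=x(R(p)\setminus H)$. Our output will contain $H$. It therefore suffices to choose $\lfloor\nu_p\rfloor$ ranges of $R(p)\setminus H$ for each $p$.

Form $Z_0$ by taking each range independently with probability $\min\{1,2x_r\}$. By (5.1), with high probability $Z_0$ serves every point with $\nu_p\ge K$. Using Lemma 4.1, find a set $P_0$ that contains all points with $\nu_p<K$ and only points with $\nu_p\le3K$.

Define a random vector $y$ with independent coordinates and with $y=0$ on $H$. For $r\notin H$, set $y_r=2x_r$ if $2x_r\ge1/K$. Otherwise set $y_r=1/K$ with probability $2Kx_r$, and $y_r=0$ with the remaining probability. By Chernoff bounds, with high probability every $p\in P_0$ satisfies
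$$\lfloor\nu_p\rfloor\le y(R(p))=O(K).$$
Each $p\in P_0$ then lies in $O(K^2)$ ranges of the support of $y$. We list these incidences in $\widetilde O(N)$ time. In the unlikely event that there are too many, we stop and return $Z_0$.

### 5.2. Doubling the smallest weight

Call $y\in[0,1]^R$ *$u$-coarse* if each nonzero coordinate is at least $u$. Define
$$\eta(u)=\sqrt{8(b+6)\,u\ln(\varphi/u)},\qquad\psi(a)=\min\{a,1/2\}.$$

**Lemma 5.1.** *Let $y$ be $u$-coarse, where $u\le1/2$ and $\eta=\eta(u)\le1$. One can sample a $2u$-coarse vector $y'$, whose support is contained in that of $y$, such that:*

*(i) $y'(R(p))\ge\lfloor y(R(p))\rfloor$ always holds for every $p\in P_0$;*

*(ii) $\mathbb E\,\psi(y'_r)\le(1+2\eta)\psi(y_r)$ for every $r$.*

*The time is nearly linear in $N$ plus the number of listed incidences.*

*Proof.* Let $Q_0=\{r:0<y_r<1/2\}$. Choose independent tentative values $v_r$ for $r\in Q_0$. If $(1+\eta)y_r\ge2u$, let $v_r=(1+\eta)y_r$. Otherwise let $v_r\in\{0,2u\}$ have mean $(1+\eta)y_r$. In both cases $v_r\le1$.

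Define nested sets $Q_0\supseteq Q_1\supseteq\cdots$, which do not depend on $v$. Let $\mathcal T_i$ be the family of distinct nonempty *traces* $R(p)\cap Q_i$ with $p\in P_0$. Put
$$\operatorname{score}_i(r)=\sum_{\Gamma\in\mathcal T_i:\ r\in\Gamma}|\Gamma|^{-b-3},\qquad Q_{i+1}=\{r\in Q_i:\operatorname{score}_i(r)>4\varphi\}.$$
By Definition 2.4,
$$\sum_{r\in Q_i}\operatorname{score}_i(r)=\sum_{\Gamma\in\mathcal T_i}|\Gamma|^{-b-2}\le\varphi|Q_i|\sum_{j\ge1}j^{-2}\le2\varphi|Q_i|.$$
So $|Q_{i+1}|\le|Q_i|/2$, and the sequence reaches the empty set after $O(\log n)$ levels. Each level is computed by sorting the traces.

Call a set $\Gamma\subseteq Q_0$ *bad* if $y(\Gamma)\ge1$ and $v(\Gamma)<y(\Gamma)$. A range $r\in Q_i\setminus Q_{i+1}$ is *forced* if it lies in a bad member of $\mathcal T_i$. Set $y'_r=1$ if $r$ is forced or $y_r\ge1/2$. Set $y'_r=v_r$ for the other ranges of $Q_0$, and $y'_r=0$ elsewhere. This vector is $2u$-coarse.

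To prove (i), fix $p$. Take the least $i$ for which $\Gamma=R(p)\cap Q_i$ is not bad. Every range of $R(p)\cap(Q_0\setminus Q_i)$ lies in $Q_j\setminus Q_{j+1}$ for some $j<i$, and is forced by the bad trace $R(p)\cap Q_j$. So every range of $R(p)\setminus\Gamma$ with $y_r>0$ has $y'_r=1$. Let $a$ be the number of these ranges. Then
$$y(R(p))\le a+y(\Gamma),\qquad y'(R(p))\ge a+v(\Gamma).$$
Since $\Gamma$ is not bad, either $y(\Gamma)<1$ or $v(\Gamma)\ge y(\Gamma)$. Both cases give (i).

To prove (ii), consider a trace $\Gamma$ with $\nu=y(\Gamma)\ge1$. We have $|\Gamma|\le\nu/u$. Also $(u/\varphi)^\nu\le u\,4^{1-\nu}\le u/\nu$. Apply (5.1) with $\theta=\eta/(1+\eta)$ and terms bounded by $2u$. This gives
$$\Pr[\Gamma\text{ is bad}]\le e^{-\eta^2\nu/(8u)}=(u/\varphi)^{(b+6)\nu}\le(u/\varphi)^3\,|\Gamma|^{-b-3}.$$
A range $r\in Q_i\setminus Q_{i+1}$ has score at most $4\varphi$. It is therefore forced with probability at most $4\varphi(u/\varphi)^3\le u^3\le\eta y_r$. Hence
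$$\mathbb E\,\psi(y'_r)\le\mathbb Ev_r+\eta y_r=(1+2\eta)y_r.$$
For $r\notin Q_0$ we have $\psi(y'_r)=\psi(y_r)$. ∎

### 5.3. Completing the algorithm

*Proof of Theorem 2.3.* Start with the vector $y$ of Section 5.1 and $u=1/K$. While $\eta(u)\le1$, apply Lemma 5.1 and double $u$. Output the union of $Z_0$ and the support of the final $y$. There are $O(\log K)$ rounds, so the time is $\widetilde O(N)$.

By Lemma 5.1(i), the inequality $y(R(p))\ge\lfloor\nu_p\rfloor$ is preserved for every $p\in P_0$. Since $y\le\mathbb 1$, the final support contains enough ranges of $R(p)\setminus H$.

In every round $u<1/64$, so $\eta(2u)\ge1.3\,\eta(u)$. The values of $\eta$ that are used therefore sum to at most $5$. By Lemma 5.1(ii), the final vector satisfies $\mathbb E\,\psi(y_r)\le2e^{10}x_r$. The final value of $u$ is at most $1/2$ and has $\eta(u)>1$, so $u=\Omega(1/\log\varphi)$. Thus
$$\Pr[y_r>0]\le\mathbb E\,\psi(y_r)/u=O(\log\varphi)\,x_r.$$ ∎

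*Proof of Theorem 2.1.* Apply Theorem 2.2(i) with constant $\varepsilon$. Round the solution $O(\log N)$ times by Theorem 2.3 and keep the cheapest result. The demands are integers, so with high probability every result is a multicover. By Markov's inequality, with high probability one of them costs $O(\log\varphi)\cdot\mathrm{LP}$. ∎

*Proof of Corollary 2.1.* For squares and orthants, orthogonal range searching answers a counting query in $\widetilde O(N)$ time. For the other classes, the depths of $k$ points among $k$ ranges can be computed in the following expected times:

- $O(k^{4/3})$ for halfplanes [11];
- $O(k^{4/3}\log k)$ for congruent disks [23];
- $O(k^{15/11+\gamma})$ for disks, using the biclique partitions of [1];
- $\widetilde O(k^{3/2})$ for halfspaces in $\mathbb R^3$ [26].

Apply Lemma 4.4 and Theorem 2.1 with $t=2$. For the second halfplane bound, use [11] directly and take $t=N^{1/7}$. There are then $O(1)$ counting queries, and the additional time is $\widetilde O(N^{9/7})=o(N^{4/3})$. ∎

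## 6. Lower Bounds via Feasibility Checking

*Proof of Theorem 2.4.* For (a), we may assume that all demands are at most $n$. Give each range of $R$ cost $1$. Add $n$ copies of a range that contains every point, each of cost $\alpha n+1$. The new instance is feasible. If $R$ meets the demands, the optimum is at most $n$. Otherwise every solution, even a fractional one, has mass at least $1$ on the new ranges and costs more than $\alpha n$. An $\alpha$-approximation distinguishes the two cases.

For (b), we are given two sets of $n$ vectors in $\{0,1\}^q$, with $q=\log^2n$. The vectors of the first set are the points. Each vector $v$ of the second set defines the range $\{p:\langle p,v\rangle>0\}$. There is no orthogonal pair exactly when every point has depth $n$, so we can apply (a). To represent the universal range, add a coordinate that is $1$ in every point and $0$ in every original $v$.

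An emptiness oracle in either direction stores, for each coordinate, the number of stored vectors that have a $1$ there. Queries and deletions take $O(q)$ time. ∎

For Theorem 2.5 we represent lines by disks. Suppose all integers in the input have absolute value at most $V$. A point that is not on a given line is at distance at least $1/(2V)$ from it. Fix a radius $\varrho$ equal to a large constant times $V^3$. On each side of the line, place a disk of radius $\varrho$ whose distance from the line is between $1/(8V)$ and $1/(4V)$. Choose its center within distance $1$ of the perpendicular to the line through the origin.

Across the bounding box of the points, the boundary of this disk deviates from its tangent by $O(V^2/\varrho)$, which is less than $1/(4V)$. So the disk contains exactly the input points strictly on its side of the line. Its center can be chosen with $O(\log V)$ bits. We call these two disks the *side disks* of the line.

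For a set $G$ of lines, a point that lies on $j$ lines of $G$ lies in exactly $|G|-j$ of the side disks. The same holds with open halfplanes in place of disks.

We also use the standard decomposition of Hopcroft's problem. It applies a cutting with parameter $(n/D)^{1/3}$ first in the primal plane and then in the dual plane.

**Fact 6.1** ([12]; see also [11]). *For $1\le D\le n$, Hopcroft's problem reduces in $\widetilde O(n^{4/3}/D^{1/3})$ time to $O((n/D)^{4/3})$ subproblems. Each has at most $D$ of the points and at most $D$ of the lines.*

*Proof of Theorem 2.5.* For (a), take both open halfplanes of each line and give every point demand $n$. The demands are met exactly when there is no incidence. Apply Theorem 2.4(a).

For (b), apply Fact 6.1. For a subproblem with line set $G$, take the side disks at cost $1$ and give each point demand $|G|$. Add $|G|$ copies of a disk of radius $\varrho$ that contains all points of the subproblem. Translate the subproblems far apart. Give each added disk a cost greater than $\alpha$ times the total number of side disks. As in Theorem 2.4(a), an $\alpha$-approximation reveals whether an added disk is needed. This happens exactly when some subproblem has an incidence.

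For (c), assume the points are distinct, and round $\alpha$ up to a power of two. Let $h$ be a sufficiently large constant times $\log n$. Call an input *thin* if no point lies on more than $h$ lines. We first solve thin inputs.

We describe a recursive procedure. Its input is a set $Q$ of at most $k$ points and a set $G$ of at most $k/(8\alpha)$ lines, where $k\ge8\alpha$ is a power of two. If $|G|\le1$, use brute force. Otherwise, test $O(\alpha h\log n)$ random points of $Q$ against all of $G$, in $\widetilde O(k)$ time. If there are more than $k/(4\alpha)$ incidences, then more than $k/(4\alpha h)$ points are incident, and with high probability we find one.

So suppose there are at most $k/(4\alpha)$ incidences. Build an instance with the $2|G|$ side disks and, for each point of $Q$, with $h$ tiny disks that contain only that point. All costs are $1$ and all demands are $|G|$. The instance is feasible because the input is thin. Taking all side disks and one tiny disk per incidence shows that
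$$\mathrm{OPT}\le2|G|+\frac{k}{4\alpha}\le\frac{k}{2\alpha}.$$

An $\alpha$-approximate solution therefore has at most $k/2$ disks. Let $Q'$ be the set of points for which it chooses a tiny disk. Then $|Q'|\le k/2$. Every incident point belongs to $Q'$, because it lies in fewer than $|G|$ side disks. Split $G$ into two halves, and recurse on $Q'$ with each half and parameter $k/2$.

Level $i$ of the recursion has at most $2^i$ instances of size $O(kh/2^i)$. Since $M(N)/N$ is nondecreasing, the total time is $\widetilde O(M(O(kh)))$. To handle the failure probability on small instances, repeat each call $O(\log n)$ times. Let $Q'$ consist of the points that receive a tiny disk in at least $9/10$ of the repetitions. Discard outputs with more than $k/2$ disks, and replace $\alpha$ by $2\alpha$ in the parameters above, so that correct outputs have at most $k/4$ disks. With high probability at least $9/10$ of the outputs are correct. Then $Q'$ contains every incident point. Each point of $Q'$ is also marked by correct outputs in at least $8/10$ of the repetitions, so $|Q'|\le k/2$ still holds.

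To solve the whole thin input, let $k$ be the least power of two that is at least $\max\{n,8\alpha\}$. Split the lines into at most $8\alpha$ groups of the required size, and run the procedure on each group.

Finally, consider a general input. For each $j=0,\dots,\lceil\log_2n\rceil$, draw $O(\log n)$ samples of the lines at rate $2^{-j}$. Run the algorithm for thin inputs on each sample. Cut each run off at its time bound, and verify any incidence that it reports.

Suppose the largest number of lines through an input point is $\kappa\ge1$, and take $j$ with $2^j\le\kappa<2^{j+1}$. A sample at this rate is thin with high probability, and it keeps an incidence with probability at least $1-1/e$. So with high probability some run finds an incidence. ∎

## References

[1] P. K. Agarwal, E. Ezra, and M. Sharir. "Semi-algebraic off-line range searching and biclique partitions in the plane". In: *SoCG* (2024).

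[2] P. K. Agarwal and J. Pan. "Near-linear algorithms for geometric hitting sets and set covers". In: *SoCG* (2014).

[3] B. Aronov and S. Har-Peled. "On approximating the depth and related problems". In: *SIAM J. Comput.* 38 (2008).

[4] Y. Azar, U. Bhaskar, L. Fleischer, and D. Panigrahi. "Online mixed packing and covering". In: *SODA* (2013).

[5] N. Bansal and K. Pruhs. "Weighted geometric set multi-cover via quasi-uniform sampling". In: *ESA* (2012).

[6] N. Buchbinder and J. Naor. "Online primal-dual algorithms for covering and packing". In: *Math. Oper. Res.* 34 (2009).

[7] R. D. Carr, L. Fleischer, V. J. Leung, and C. A. Phillips. "Strengthening integrality gaps for capacitated network design and covering problems". In: *SODA* (2000).

[8] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. "Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling". In: *SODA* (2012).

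[9] T. M. Chan and Q. He. "Faster approximation algorithms for geometric set cover". In: *SoCG* (2020). arXiv:2003.13420.

[10] T. M. Chan and K. Tsakalidis. "Optimal deterministic algorithms for 2-d and 3-d shallow cuttings". In: *Discrete Comput. Geom.* 56 (2016).

[11] T. M. Chan and D. W. Zheng. "Hopcroft's problem, log* shaving, 2D fractional cascading, and decision trees". In: *SODA* (2022).

[12] B. Chazelle. "Cutting hyperplanes for divide-and-conquer". In: *Discrete Comput. Geom.* 9 (1993).

[13] C. Chekuri, K. L. Clarkson, and S. Har-Peled. "On the set multicover problem in geometric settings". In: *ACM Trans. Algorithms* 9 (2012).

[14] C. Chekuri, S. Har-Peled, and K. Quanrud. "Fast LP-based approximations for geometric packing and covering problems". In: *SODA* (2020).

[15] C. Chekuri and K. Quanrud. "On approximating (sparse) covering integer programs". In: *SODA* (2019). arXiv:1807.11538.

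[16] K. L. Clarkson and P. W. Shor. "Applications of random sampling in computational geometry, II". In: *Discrete Comput. Geom.* 4 (1989).

[17] E. Cohen. "Size-estimation framework with applications to transitive closure and reachability". In: *J. Comput. Syst. Sci.* 55 (1997).

[18] J. Diakonikolas and G. Kornowski. "Nearly-tight oracle complexity of packing and covering linear programs". arXiv:2611.30805 (2026).

[19] J. Erickson. "New lower bounds for Hopcroft's problem". In: *Discrete Comput. Geom.* 16 (1996).

[20] L. Fleischer. "A fast approximation scheme for fractional covering problems with variable upper bounds". In: *SODA* (2004).

[21] N. Garg and R. Khandekar. "Fractional covering with upper bounds on the variables: solving LPs with negative entries". In: *ESA* (2004).

[22] A. Gupta and V. Nagarajan. "Approximating sparse covering integer programs online". In: *Math. Oper. Res.* 39 (2014).

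[23] M. J. Katz and M. Sharir. "An expander-based approach to geometric optimization". In: *SIAM J. Comput.* 26 (1997).

[24] Z. K. Koh, O. Weinstein, and S. Yingchareonthawornchai. "Approximating the Held–Karp bound for metric TSP in nearly linear work and polylogarithmic depth". arXiv:2411.14745 (2024).

[25] M. Luby and N. Nisan. "A parallel approximation algorithm for positive linear programming". In: *STOC* (1993).

[26] J. Matoušek. "Range searching with efficient hierarchical cuttings". In: *Discrete Comput. Geom.* 10 (1993).

[27] K. Varadarajan. "Weighted geometric set cover via quasi-uniform sampling". In: *STOC* (2010).

[28] R. Williams. "A new algorithm for optimal 2-constraint satisfaction and its implications". In: *Theor. Comput. Sci.* 348 (2005).

[29] N. E. Young. "Sequential and parallel algorithms for mixed packing and covering". In: *FOCS* (2001).
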